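# Learning to Price against Many Budget and ROI Constrained Buyers: One Half Is the Optimal Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad platform (seller) repeatedly sells impressions to advertisers (buyers) who maximize value under private budget and return-on-investment (ROI) constraints. With one buyer, revenue is bell-shaped in the price, and Golrezaei, Jaillet, Liang and Mirrokni showed that binary search learns the best price. They left open the case of several buyers who compete in second-price auctions with a single reserve price. We determine the optimal worst-case guarantee for this problem. We give an algorithm that observes only sales and prices and earns half of the *first-best* revenue, up to an additive $\widetilde O(K\sqrt T)$, from $K$ buyers over $T$ periods. Values may be arbitrarily correlated. The buyers may play any equilibrium, or run standard pacing algorithms whose joint dynamics need not converge. We then prove that no algorithm guarantees a larger fraction even of the revenue of the *best fixed reserve*, already with two buyers whose values are independent. The reason is that the bell can collapse to an arbitrarily narrow spike, outside which revenue is halved.

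**Key words:** online advertising, reserve prices, return-on-investment, pacing, online learning

## 1. Introduction

Most advertisers hand their bidding to algorithms that maximize value subject to a budget and a target ROI. These algorithms react to prices, so a platform that changes its reserve price also changes the bids it receives. It must learn what to charge without knowing the buyers' values, constraints or algorithms.

Golrezaei et al. (2023) study this problem with a single buyer. Revenue under her best response rises, plateaus and then falls with the price, and an episodic binary search finds the peak. They close by asking about several constrained buyers in a second-price auction with one reserve per period. They name two obstacles: the bell shape is lost, and the buyers' algorithms interact. This paper addresses their question:

*How much revenue can a seller guarantee by learning a single reserve price against competing buyers with budget and ROI constraints?*

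There are two natural benchmarks. The weaker is the revenue of the best fixed reserve in its worst equilibrium. The stronger is the first-best revenue, which bounds the revenue of every mechanism that respects the constraints. We show that the answer is one half for both.

**Main contributions.** We first identify a structure that replaces the bell shape. Every market has a reserve $d^\circ$ at which every equilibrium earns at least half of the first best. At any other reserve, an equilibrium that earns less reveals on which side $d^\circ$ lies: above if all items sell, and below otherwise (Theorem 3.1).

We then turn this into an algorithm. The seller does not know the first best, so she cannot recognize a shortfall directly. She runs a binary search against a revenue target and lowers the target whenever the search fails. Against buyers who satisfy an adaptivity condition with error $\phi$, she earns half of the first best up to $\widetilde O(K(\phi+\sqrt T))$ (Theorem 4.1). The condition does not require convergence. It holds with $\phi=\widetilde O(\sqrt T)$ for equilibrium play and for two standard pacing rules (Section 5).

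Finally, we show that one half cannot be improved. We construct markets with two independent buyers in which one reserve earns almost the first best in every equilibrium, while every reserve outside an arbitrarily small window earns at most about half as much (Theorem 3.2). No algorithm can locate the window (Theorem 4.2). In particular, the worst-case regret against the best fixed reserve is linear in $T$.

### 1.1. Literature review

**Mechanism design for constrained buyers.** Aggarwal et al. (2019) show that equilibria of truthful auctions attain half of the optimal liquid welfare. Gaitonde et al. (2023) and Lucier et al. (2024) prove such bounds for particular pacing dynamics without convergence. We use their idea of charging a buyer's lost value to the prices others pay. Those bounds concern welfare, and revenue can be far smaller when one buyer dominates.

For revenue, Caragiannis et al. (2026) obtain half of the first best from first-price pacing equilibria. Liu et al. (2026) study market-clearing prices under both constraints, with an online implementation through prescribed updates. Both use item-specific market prices, whereas our seller controls one reserve in a second-price auction. Balseiro et al. (2021) set reserves from signals about individual values. Aggarwal et al. (2023) give reserve-price guarantees that depend on market parameters. Anagnostides et al. (2026) show that selecting a good equilibrium is NP-hard. Our lower bound is information-theoretic and does not rely on equilibrium selection.

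**Selling to learning buyers.** Kleinberg and Leighton (2003) and Cesa-Bianchi et al. (2015) obtain sublinear regret for prices and reserves against truthful buyers. Braverman et al. (2018) and Cai et al. (2023) sell to unconstrained no-regret buyers. Jiang and Skoulakis (2026) study anonymous posted prices for value maximizers, including learning. In auctions, constrained buyers' dynamics can be highly irregular (Paes Leme et al. 2024), and there are barriers to all of them having no regret (Yang et al. 2026). We therefore assume neither convergence nor low buyer regret. Our condition is closer in spirit to the responsive sequences of Anagnostides et al. (2026).

## 2. Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The interval $(s,t]$ consists of periods $s+1,\dots,t$.

**Model setup.** A seller offers one item in each of $T$ periods to $K$ buyers. Buyer $i$ has a private budget rate $\rho_i\in(0,1)$ and a private target ROI $\gamma_i\ge1$. Value profiles are drawn independently across periods from an unknown distribution on $[\underline v,1]^K$, where $\underline v>0$. Values may be correlated across buyers. Let $u_i=v_i/\gamma_i$ be buyer $i$'s break-even price.

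In period $t$ the seller announces a reserve $d_t\in[0,1]$, and each buyer chooses a multiplier $\alpha_{i,t}\ge0$. Values are then drawn, and buyer $i$ bids $\min\{1,\alpha_{i,t}u_{i,t}\}$. Such bids are the auction analogue of the threshold strategies of Golrezaei et al. (2023).

The highest bidder wins if her bid exceeds the reserve. She pays the larger of the reserve and the second-highest bid. Ties, including ties with the reserve, may be resolved arbitrarily. Let $z_{i,t}$ indicate that $i$ wins, let $z_{0,t}$ indicate no sale, and let $p_t$ be the revenue. A buyer is *saturated* if her multiplier is so large that she bids $1$ almost surely.

**Constrained buyers.** Each buyer maximizes value subject to $\mathbb E[pz_i]\le\rho_i$ and $\mathbb E[pz_i]\le\mathbb E[u_iz_i]$. We use the standard equilibrium notion (Conitzer et al. 2022, Li and Tang 2024), with a cap on bids.

**Definition 2.1 (Equilibrium).** An equilibrium at reserve $d$ consists of multipliers and a possibly randomized tie-breaking rule. Every buyer must satisfy both constraints and be at least one of the following:

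- *budget binding:* $\mathbb E[pz_i]=\rho_i$;
- *ROI binding:* $\alpha_i\ge1$ and $\mathbb E[pz_i]=\mathbb E[u_iz_i]$;
- *saturated.*

**Seller's benchmark revenue and regret.** The first-best revenue per period, also called the optimal liquid welfare, is
$$W=\max_{x}\sum_{i\in[K]}\min\{\rho_i,\ \mathbb E[u_ix_i(v)]\},$$
where $x$ ranges over randomized allocation rules. Let $\pi(d)$ be the infimum of $\mathbb E[p]$ over equilibria at $d$, or zero if there are none. Let $\pi^*=\sup_d\pi(d)$, so that $\pi^*\le W\le1$. The seller's regret is $T\pi^*-\sum_t\mathbb E[p_t]$. Our guarantee is stated against $W$ and our impossibility result against $\pi^*$, so each holds for both benchmarks.

## 3. Seller's Revenue with Several Buyers

### 3.1. A reserve that secures half of the first best

Fix an optimal rule for $W$. By discarding items, we may assume it gives no buyer an expected break-even value above her budget. Let $\iota\in[K]\cup\{0\}$ be its random recipient, and define
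$$y_i=u_i\mathbb 1\{\iota=i\},\qquad w_i=\mathbb E[y_i]\le\rho_i,\qquad Y_{-i}=\sum_{j\ne i}y_j .$$
Then $\sum_iw_i=W$. Set
$$d^\circ=\min\big\{d\ge0:\ \mathbb E[\max\{d,Y_{-i}\}]\ge W/2\ \text{ for all } i\big\}\le W/2. \tag{1}$$

**Theorem 3.1 (A shortfall reveals the direction).** *Consider any equilibrium at a reserve $d<1$.*

1. *If $d\le d^\circ$ and the item is unsold with positive probability, then $\mathbb E[p]\ge W/2$.*
2. *If $d\ge d^\circ$ and the item is sold almost surely, then $\mathbb E[p]\ge W/2$.*

*In particular, every equilibrium at $d^\circ$ earns at least $W/2$.*

The proof is in Appendix A.1. Definition (1) makes prices high enough whenever some buyer is saturated. A positive reserve is needed only if one buyer accounts for half of the first best. When that buyer's constraints bind, her bids alone support revenue $W/2$.

### 3.2. Spikes in the revenue function

With one best-responding buyer, or with truthful bidders, rounding the best price down by $\delta$ loses at most $\delta$. A bandit algorithm on a grid therefore has sublinear regret, uniformly over markets. This property fails with two constrained buyers.

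**Theorem 3.2 (Arbitrarily narrow spikes).** *Fix $\epsilon\in(0,1/10]$ and let $L=8/\epsilon^3$. For every $\delta>0$ and every $d^*\in[\epsilon/(4L),\epsilon/(2L)]$, there is a market with two buyers and independent values such that:*

1. *$W\le2/L$, and every reserve has an equilibrium;*
2. *every equilibrium at $d^*$ earns at least $(2-3\epsilon)/L$;*
3. *every equilibrium at any $d$ with $|d-d^*|\ge\delta$ earns at most $(1+\epsilon)/L$.*

The proof is in Appendix A.2. To see the idea, ignore the reserve and the bid cap. Buyer 1 has budget $1$ and large values proportional to $(1-X)^{-2}$, with $X$ uniform on $[0,1]$. Buyer 2 has value $1$ and only an ROI constraint.

For any $q\in(0,1)$, let them bid $(1-q)(1-X)^{-2}$ and $1/(1-q)$. Buyer 2 wins with probability $q$ and pays $q$ in expectation, while buyer 1 pays exactly $1$. So there is a continuum of equilibria, with revenues $1+q$.

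We then add rare events in which one of the buyers pays the reserve. These are tuned so that, for all $q$ simultaneously, buyer 1's spending peaks at reserve $d^*$. Her budget is set just below the peak. At $d^*$ she overspends along the whole continuum, which forces $q$ close to $1$. Away from $d^*$ she underspends along it, which forces $q$ close to $0$.

## 4. Pricing Algorithm against Several Constrained Buyers

An *episode* is a run of periods with one reserve. Given a revenue target $A$, the *deficit* after $n$ periods of an episode is $An$ minus the revenue collected in them. The seller keeps a reserve until the deficit becomes large. She then checks whether it arose before or after the last unsold item, and moves in the direction suggested by Theorem 3.1.

**Algorithm 1 (Binary search with a revenue target).** The input is a tolerance $\Psi>0$. Let $H=\lfloor\log_2T\rfloor+1$ and $C=H(2\Psi+1)$.

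*Subroutine* $\mathrm{Search}(A)$:

1. Set $\mathrm{lo}=0$ and $\mathrm{hi}=T-1$.
2. While $\mathrm{lo}\le\mathrm{hi}$:
   - Let $m=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. Run an episode with reserve $m/T$ until its deficit exceeds $2\Psi$.
   - Let $D$ be the deficit just after the episode's last unsold period, or $0$ if there was none.
   - If $D>\Psi$, set $\mathrm{hi}=m-1$. Otherwise set $\mathrm{lo}=m+1$.
3. Report failure.

*Main loop:* Initialize $U=1$. For $j=0,\dots,H-1$, epoch $j$ consists of the periods $t\le T$ with $2^j\le t<2^{j+1}$. In epoch $j$, run $\mathrm{Search}(U-C/2^j)$. Whenever it fails, decrease $U$ by $C/2^j$ and run it again with the new $U$. Abandon the current call when the epoch ends.

### 4.1. Regret analysis of the pricing algorithm

We require that a buyer who holds back her bid has been spending what her constraints allow, and that she stops underbidding when it wins her nothing.

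**Definition 4.1 ($\phi$-adaptive buyers).** The buyers are $\phi$-adaptive if, against any seller, the following holds with probability at least $1-1/T$. For every buyer $i$ and every interval $I=(s,t]$ with a constant reserve:

**(A1)** If $i$ is not saturated in period $t$, there is $\sigma\in\{s,\dots,t\}$ such that $\alpha_{i,\tau}\ge1$ on $(\sigma,t]$ and
$$\sum_{\tau\in I}p_\tau z_{i,\tau}\ \ge\ \rho_i(\sigma-s)+\sum_{\tau\in(\sigma,t]}u_{i,\tau}z_{i,\tau}-\phi .$$

**(A2)** If every period of $I$ has a saturated buyer, then $\rho_i\sum_{\tau\in I}(1-\alpha_{i,\tau})_+\le\phi$.

Unlike the adaptivity condition of Golrezaei et al. (2023), this one does not compare play with a best response. Throughout, let $\Gamma=\sqrt{2T\ln(2KT)}$.

**Theorem 4.1 (Half of the first best).** *Run Algorithm 1 with $\Psi=2K(\phi+\Gamma)$ against $\phi$-adaptive buyers. With probability at least $1-2/T$,*
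$$\sum_{t\in[T]}p_t\ \ge\ \frac{WT}{2}-2H^2(2\Psi+1)-1 .$$

The proof is in Appendix B.1. The bound holds for every $T$, and the seller needs only upper bounds on $K$ and $\phi$. If she observes prices rounded up to multiples of $1/T$, the same proof applies and loses at most $1$ more.

### 4.2. A matching lower bound

**Theorem 4.2 (One half is optimal).** *Fix $\epsilon\in(0,1/10]$, a horizon $T$ and any randomized seller algorithm. In each setting below, there is a market with two buyers and independent values in which $\pi^*\ge\epsilon^3/8$ and*
$$\sum_{t\in[T]}\mathbb E[p_t]\le\Big(\frac12+3\epsilon\Big)T\pi^* .$$

1. *The buyers play an arbitrary exact equilibrium in each period. The seller's feedback in each period is any signal from a fixed finite alphabet.*
2. *The seller observes all past values, bids and outcomes exactly. The buyers follow a suitable $(2\Gamma+1)$-adaptive strategy whose multipliers are within a factor $1\pm\kappa$ of those of an exact equilibrium. Here $\kappa>0$ is arbitrary and fixed in advance.*

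The proof is in Appendix B.2. The finite alphabet and the tolerance $\kappa$ prevent the seller from decoding the market from infinitely many digits of one bid.

Part 2 uses only $O_\epsilon(T)$ candidate optimal reserves. Hence a regret bound logarithmic in the number of prices, as in the single-buyer result, cannot hold uniformly over two-buyer markets.

## 5. Examples of Adaptive Buyer Algorithms

### 5.1. Buyers in equilibrium

**Lemma 5.1.** *Suppose that whenever the reserve changes, the buyers select an arbitrary equilibrium and play it until the next change. Then they are $2\Gamma$-adaptive.*

The selection may depend on the history. The proof is in Appendix C.1.

### 5.2. Pacing buyers

We next consider the dual-optimal and min pacing rules studied by Balseiro et al. (2024). We treat budgets as soft constraints, as Golrezaei et al. (2023) do. Dropping the buyer's index, define her budget and ROI balances
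$$B_t=\sum_{\tau\le t}(\rho-p_\tau z_\tau),\qquad R_t=\sum_{\tau\le t}(u_\tau-p_\tau)z_\tau .$$
Her dual variables are $\mu_t=e^{-B_{t-1}/\sqrt T}$ and $\nu_t=e^{-R_{t-1}/\sqrt T}$. The two rules are
$$\alpha_t=\frac{1+\nu_t}{\mu_t+\nu_t}\qquad\text{and}\qquad\alpha_t=\min\Big\{\frac{1+\nu_t}{\nu_t},\frac1{\mu_t}\Big\}. \tag{2}$$

**Theorem 5.2 (Revenue against pacing buyers).** *Let each buyer use either rule in (2), and let $\Delta=\sqrt T\ln(9T^2\max_i\gamma_i/\underline v)+2$. On every sample path, each constraint is violated by at most $\Delta$ in total, and (A1) and (A2) hold with $\phi=4\Delta$. Hence Algorithm 1 earns at least $WT/2-\widetilde O(K\sqrt T)$ with probability at least $1-2/T$.*

The proof is in Appendix C.2.

## 6. Additional Discussions

**Positive values.** As in the single-buyer model, values are strictly positive, although $\underline v$ enters our bounds only logarithmically. Some such assumption is needed for Theorem 3.1. Suppose items of type $i\in[K]$ arrive with probability proportional to $2^i$, are worth $2^{-i}$ to buyer $i$, and are worthless to everyone else. With slack budgets and $\gamma_i=1$, every fixed reserve earns at most $2W/K$.

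**Scope of the lower bound.** Theorem 4.2 is a minimax statement. Its markets depend on $T$ and have infinite value support. It does not exclude guarantees that take effect after a market-dependent horizon. It also concerns buyers at or near equilibrium, and does not decide whether more than $\pi^*/2$ can be guaranteed against the particular rules (2).

**Other future directions.** Our buyers adapt to prices but do not plan against the seller's learning rule. Extending the guarantee to buyers who do is open. So is finding distributional conditions that rule out spikes.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 3.1

We begin with three inequalities about a single auction.

**Lemma A.1.** *Fix multipliers and a reserve $d<1$. If $\alpha_i\ge1$, then*
$$y_i\le u_iz_i+(p+dz_0)\mathbb 1\{\iota=i\}, \tag{3}$$
$$u_i\mathbb 1\{u_i>d\}\le u_iz_i+p(1-z_i). \tag{4}$$
*If some buyer is saturated, then the item is sold almost surely and*
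$$\mathbb E[p]\ge W/2-(d^\circ-d)_+-\sum_j\rho_j(1-\alpha_j)_+ . \tag{5}$$

*Proof.* If $\alpha_i\ge1$, buyer $i$ bids at least $u_i$. So either she wins, or another buyer pays at least $u_i$, or the item is unsold and $u_i\le d$. This gives (3) and (4).

If $i$ is saturated, she bids $1>d$. The item is sold, and $p$ is the maximum of $d$ and the other bids. Buyer $j$ bids at least $u_j-(1-\alpha_j)_+u_j$. Taking $j=\iota$ gives
$$p\ge\max\{d,Y_{-i}\}-\sum_j(1-\alpha_j)_+y_j.$$
Take expectations, and use (1) and $w_j\le\rho_j$. ∎

The next lemma splits a maximum at a threshold, as in prophet inequalities (Samuel-Cahn 1984).

**Lemma A.2.** *If $d^\circ>0$, some buyer $i^\circ$ has $\rho_{i^\circ}\ge W/2$ and $\mathbb E[u_{i^\circ}\mathbb 1\{u_{i^\circ}>d^\circ\}]\ge W/2$.*

*Proof.* By continuity, some $i$ has $\mathbb E[\max\{d^\circ,Y_{-i}\}]=W/2$. Then $\rho_i\ge w_i=W-\mathbb E[Y_{-i}]\ge W/2$. At most one $y_j$ is nonzero, so
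$$\sum_jy_j\le u_i\mathbb 1\{u_i>d^\circ\}+\max\{d^\circ,Y_{-i}\}.$$
Taking expectations gives the second claim. ∎

We now prove the theorem. Suppose first that some buyer is saturated. The item is then always sold, so only part 2 is at issue. A buyer with $\alpha_j<1$ would win nothing and meet none of the conditions in Definition 2.1. Hence all multipliers are at least $1$, and (5) gives the claim.

Suppose next that nobody is saturated. A budget-binding buyer has $w_i\le\mathbb E[pz_i]$. By (3), an ROI-binding buyer has $w_i\le\mathbb E[pz_i]+\mathbb E[(p+dz_0)\mathbb 1\{\iota=i\}]$. Summing over buyers,
$$W\le2\,\mathbb E[p]+d\,\mathbb E[z_0].$$
This proves part 2, and also part 1 when $d^\circ=0$.

Finally, let $d^\circ>0$ and $d\le d^\circ$, and take $i=i^\circ$. If she is budget binding, she alone pays at least $W/2$. If she is ROI binding, then $\mathbb E[p]=\mathbb E[u_iz_i+p(1-z_i)]\ge W/2$ by (4) and Lemma A.2. ∎

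### A.2. Proof of Theorem 3.2

Multiply all monetary quantities by $L$, so that values, bids and reserves are capped at $L$. Let $\theta=Ld^*\in[\epsilon/4,\epsilon/2]$. Let $\lambda>0$ be sufficiently small. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\epsilon$.

**Step 1: The market.** Set
$$h=1+\frac{2\lambda}{\epsilon},\qquad k=(1-\epsilon)h,\qquad\beta=\frac1{1-\lambda\theta},\qquad c=k\beta\lambda,\qquad\omega=\frac1{1+c}.$$
Note that $k\beta=k+c\theta=1-\epsilon+O(\lambda)$. For $q\in[\epsilon,1-\epsilon]$, define
$$S(q)=\left[\Big(\frac\epsilon q\Big)^{1-k}\Big(\frac{1-\epsilon}{1-q}\Big)^{k}\right]^{\beta},\qquad\text{so that}\qquad\frac{qS'(q)}{\beta S(q)}=\frac k{1-q}-1>0. \tag{6}$$
Extend $S$ continuously by constants on both sides. Then $S$ is nondecreasing and $O(1)$-Lipschitz, and
$$1\le S\le\big((1-\epsilon)/\epsilon\big)^{\beta(2k-1)}\le1/\epsilon .$$

Let $\bar V=1/\epsilon^2$ and
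$$V(x)=\begin{cases}\theta S(x/\lambda),&0\le x<x_0,\\ h,&x_0\le x\le\epsilon,\\ \min\{kS(x)/(1-x),\ \bar V\},&\epsilon\le x<1.\end{cases}$$
The function $V$ is nondecreasing. It is at most $1/2$ below $x_0$ and continuous on $[x_0,1)$. The cap $\bar V$ is not reached for $x\le1-\epsilon$.

Choose $x_0\in(\lambda,5\lambda)$ so that $\int_{\lambda\epsilon}^\epsilon V=\epsilon/\beta$. Such a point exists by continuity. For $x_0=\lambda$ the integral is at least $h(\epsilon-\lambda)\ge\epsilon$, and for $x_0=5\lambda$ it is at most $\epsilon-\lambda/2<\epsilon/\beta$. We then have
$$\int_{\lambda q}^{q}V(x)\,dx=\frac{qS(q)}\beta\qquad\text{for all }q\in[\epsilon,1-\epsilon]. \tag{7}$$
Indeed, the two sides agree at $q=\epsilon$, and by (6) both have derivative $S(q)\big(k/(1-q)-\lambda\theta\big)$.

Both buyers have target ROI $1$. Let $\Lambda=8/\epsilon$, so that $\Lambda\bar V=L$ and $\Lambda V\ge2$.

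- Buyer 1 has value $\Lambda V(X)$, with $X$ uniform on $[0,1)$. Her budget is $\rho_1=\omega(k\beta-\lambda^{3/2})$.
- Independently, buyer 2 is *active* with probability $\omega$ and then has value $1$. Otherwise her value is $\lambda$. Her budget is $2$.

Clearly $W\le\rho_1+1\le2$. Write $a=\Lambda\alpha_1$ and $b=\alpha_2$. Before capping, buyer 1 bids $aV(X)$ and an active buyer 2 bids $b$.

**Step 2: Equilibrium conditions.** Consider any equilibrium at a reserve $d\le1$. Buyer 2 spends at most $1$, so her budget does not bind and $b\ge1$.

Suppose $a\ge\Lambda$. Then buyer 1 always bids at least $2$, so buyer 2 can afford no wins. Buyer 1 wins everything and pays at least $\omega>\rho_1$, which is infeasible. Hence $\alpha_1<1$, and buyer 1 is budget binding.

She spends only $O(\lambda)$ while buyer 2 is inactive, so she sometimes beats an active buyer 2. Therefore
$$1\le b\le a\bar V<L .$$
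It follows that buyer 2 is not saturated, so she is ROI binding. She never wins when inactive, because $b\lambda<L\lambda<\theta/\bar V\le aV(0)$.

Now let $d<1$. The item is sold whenever buyer 2 is active. Let $q<1$ be her winning probability given that she is active. She wins against the lowest $q$ quantiles of $V$. Buyer 1's budget gives $1-q\le k\beta$, so $q\ge\epsilon/2>x_0$. Since $V$ is continuous at $q$, we have $b=aV(q)$. The two binding constraints read
$$\int_0^q\max\{d,aV(x)\}\,dx=q, \tag{8}$$
$$aV(q)(1-q)+c\max\{d,b\lambda\}\,Q=k\beta-\lambda^{3/2}. \tag{9}$$
Here $Q$ is buyer 1's winning probability given that buyer 2 is inactive. It lies between $\mathbb P(aV(X)>d)$ and $\mathbb P(aV(X)\ge d)$.

Since $d<1$, equation (8) has a unique solution $a=a(q,d)$. This solution is continuous in $q$, and it is nonincreasing in $q$ because $V$ is nondecreasing. Define
$$G(q,d)=a(q,d)V(q)(1-q)+cd .$$
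The left side of (9) is at most $G(q,d)+O(\lambda^2)$.

**Step 3: The key identity.** For $q\in[\epsilon,1-\epsilon]$ and $a=a(q,d)$, let
$$e(q,d)=\int_0^{\lambda q}(aV-d)_++\int_{\lambda q}^q(d-aV)_+\ \ge0 .$$
By (7), equation (8) becomes $q=d\lambda q+aqS(q)/\beta+e(q,d)$. Using $V(q)(1-q)=kS(q)$ and $c=k\beta\lambda$, we obtain
$$aS(q)=\beta\Big(1-\lambda d-\frac{e(q,d)}q\Big),\qquad G(q,d)=k\beta\Big(1-\frac{e(q,d)}q\Big). \tag{10}$$
At $d=\theta$, the choice $a=1/S(q)$ gives $aV(\lambda q)=\theta$, and by (7) it solves (8). Thus
$$a(q,\theta)=1/S(q)\quad\text{and}\quad G(q,\theta)=k\beta\qquad\text{for all }q\in[\epsilon,1-\epsilon]. \tag{11}$$

**Step 4: The reserve $\theta$.** Suppose an equilibrium at $\theta$ has $q\le1-\epsilon$. If $q\ge\epsilon$, then $G(q,\theta)=k\beta$ by (11). If $q<\epsilon$, then $a\ge a(\epsilon,\theta)=1$, so $G(q,\theta)\ge h(1-\epsilon)+c\theta=k\beta$.

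In both cases $ah\ge\epsilon>\theta$, so $Q\ge1-x_0$. The left side of (9) is then at least $k\beta-c\theta x_0=k\beta-O(\lambda^2)$, a contradiction. Hence $q>1-\epsilon$, and the revenue is
$$\rho_1+\omega q\ge2-2\epsilon-O(\lambda)\ge2-3\epsilon .$$

**Step 5: Other reserves below $1$.** Suppose an equilibrium at $d<1$ has $q\ge\epsilon$. Let $q'=\min\{q,1-\epsilon\}$ and $a'=a(q',d)$. Both $a(q,d)$ and $V(q)(1-q)$ are nonincreasing for $q\ge1-\epsilon$, so $G(q,d)\le G(q',d)$. Equations (9) and (10) now give
$$e(q',d)=O(\lambda^{3/2}),\qquad a'S(q')=1+O(\lambda),\qquad a'V(\lambda q')=\theta+O(\lambda).$$

Let $g=|d-a'V(\lambda q')|\le1$. The function $a'V$ is $O(1/\lambda)$-Lipschitz on $[0,\lambda]$, and $\lambda q'$ is at distance at least $\lambda\epsilon$ from both endpoints. So one of the two integrands in $e(q',d)$ is at least $g/2$ on an interval of length $\Omega(\lambda g)$ adjacent to $\lambda q'$. Hence $e(q',d)=\Omega(\lambda g^2)$, which gives $|d-\theta|=O(\lambda^{1/4})$.

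Consequently, if $d<1$ and $|d-\theta|\ge\lambda^{1/5}$, every equilibrium has $q<\epsilon$. Its revenue is at most $\rho_1+\epsilon=1+O(\lambda)$. Also $b=ah\ge1$, and (8) gives $(q-x_0)b\le q$. Therefore
$$a=1+O(\lambda),\qquad b=1+O(\lambda). \tag{12}$$

**Step 6: Reserves $d\ge1$.** If $d>1$, buyer 2 can afford no wins, and revenue is at most $\rho_1\le1$. If $d=1$ and $b=1$, every price is $1$, so revenue is at most $1$.

If $d=1$ and $b>1$, buyer 2 must pay exactly $1$ on almost every win. Thus $aV(X)\notin(1,b)$ almost surely. Since $V$ is continuous on $[x_0,1)$ and $a\bar V\ge b$, this forces $ah\ge b>1$. She then wins with probability at most $x_0$, and revenue is at most $\rho_1+x_0\le1$.

Taking $\lambda^{1/5}\le L\delta$ completes the proof of parts 2 and 3.

**Step 7: Existence.** Let $d<1$. For $q\in[\epsilon/2,1)$, set $a=a(q,d)$ and $b=aV(q)$. Break ties so that an active buyer 2 wins with probability $q$. Equation (8) gives $b\ge1$ and $1/\bar V\le a\le2$. So no bid is capped, buyer 2 is ROI binding, and buyer 1 satisfies her ROI constraint.

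As $Q$ varies over its permitted range, the left side of (9) covers an interval, and this correspondence has a closed graph in $q$. Its values are at least $1-\epsilon/2>k\beta$ at $q=\epsilon/2$, and they are $O(\lambda)$ as $q\to1$. Hence (9) has a solution.

For $d\ge1$, let $b=1$ and let buyer 2 lose all ties. Set $x=1-\rho_1/d\ge\epsilon/2$ and
$$a=d/V(x). \tag{13}$$
With suitable tie-breaking, buyer 1 wins with probability $\rho_1/d$ and spends her budget. Either $V(x)=\bar V$, which gives $a\le\Lambda$, or $V(x)(1-x)\ge k$, which gives $a\le\rho_1/k\le2$. So $\alpha_1\le1$, and her ROI constraint holds. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

For the analysis, draw the optimal recipient $\iota_t$ in each period using fresh randomness. Consider the sequences $y_{i,t}$ for $i\in[K]$, the sequence $p_t$, and, if $d^\circ>0$, the sequence $u_{i^\circ,t}\mathbb 1\{u_{i^\circ,t}>d^\circ\}$. All take values in $[0,1]$.

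Take the conditional mean of each term given the past and the current reserve and multipliers. By the Azuma–Hoeffding inequality, the sum over a fixed interval falls more than $\Gamma$ below the sum of these means with probability at most $e^{-2\Gamma^2/T}=(2KT)^{-4}$.

By a union bound, with probability at least $1-2/T$ no such deviation occurs, and (A1) and (A2) hold. We work on this event. Write $P(I)=\sum_{\tau\in I}p_\tau$.

**Lemma B.1.** *Let $I=(s,t]$ have constant reserve $d<1$.*

1. *If $d\le d^\circ$ and item $t$ is unsold, then $P(I)\ge W|I|/2-\Psi$.*
2. *If every item in $I$ is sold, then $P(I)\ge\big(W/2-(d^\circ-d)_+\big)|I|-\Psi$.*

*Proof.* Suppose nobody is saturated in period $t$. For buyer $i$, take $\sigma$ from (A1). By concentration, (3) and (A1),
$$\begin{aligned}w_i|I|&\le\rho_i(\sigma-s)+\sum_{\tau\in(\sigma,t]}y_{i,\tau}+\Gamma\\&\le\sum_{\tau\in I}p_\tau z_{i,\tau}+\sum_{\tau\in I}(p_\tau+dz_{0,\tau})\mathbb 1\{\iota_\tau=i\}+\phi+\Gamma .\end{aligned}$$
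Summing over buyers gives
$$W|I|\le2P(I)+d\sum_{\tau\in I}z_{0,\tau}+K(\phi+\Gamma). \tag{14}$$

In part 1, nobody is saturated in period $t$, because the item is unsold. If $d^\circ=0$, then $d=0$ and (14) suffices. Otherwise take $i=i^\circ$. By (A1), (4), concentration and Lemma A.2,
$$P(I)\ge\rho_i(\sigma-s)+\sum_{\tau\in(\sigma,t]}\big(u_{i,\tau}z_{i,\tau}+p_\tau(1-z_{i,\tau})\big)-\phi\ge\frac{W|I|}2-\phi-\Gamma .$$

For part 2, let $t'$ be the last period of $I$ with no saturated buyer, or $t'=s$ if there is none. Inequality (14) gives
$$P((s,t'])\ge W(t'-s)/2-K(\phi+\Gamma)/2.$$
On the remaining periods, (5), (A2) and concentration give
$$P((t',t])\ge\big(W/2-(d^\circ-d)_+\big)(t-t')-K\phi-\Gamma .$$
Adding the two bounds proves the claim. ∎

**Attainable targets never fail.** Let $A^*=W/2-1/T$ and $m^\circ=\lfloor Td^\circ\rfloor$. Consider a completed episode of $\mathrm{Search}(A)$ with $A\le A^*$ and index $m$.

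If $m\le m^\circ$, part 1 of the lemma gives $D\le\Psi$. If $m\ge m^\circ$, part 2 shows that the deficit grows by at most $\Psi$ after the last unsold period, so $D>\Psi$. Hence an episode at $m^\circ$ never completes, and every other episode keeps $m^\circ$ in $[\mathrm{lo},\mathrm{hi}]$. The call therefore cannot fail.

Since $U$ starts at $1$ and is only ever replaced by a target that has failed, $U\ge A^*$ at all times.

**Accounting for failures.** Each call has at most $H$ episodes, and each episode has deficit at most $2\Psi+1$. So a call of length $n$ with target $A$ earns at least $An-C$, whether or not it finishes.

Consider the potential $Z=Ut-P((0,t])$, which starts at zero. In epoch $j$, a call of length $n$ raises $Z$ by at most $nC/2^j+C$. If the call fails in period $t\ge2^j$, the update of $U$ lowers $Z$ by $tC/2^j\ge C$.

The calls in the epoch have total length at most $2^j$, and at most one of them does not fail. So $Z$ rises by at most $2C$ per epoch. At the end,
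$$P([T])\ge UT-2CH\ge WT/2-1-2H^2(2\Psi+1).\qquad∎$$

### B.2. Proof of Theorem 4.2

We use the markets and monetary units of Appendix A.2. Choose distinct $\theta_1,\dots,\theta_N\in[\epsilon/4,\epsilon/2]$. Use a common $\lambda$, small enough that the windows $\{d:|d-\theta_m|<\lambda^{1/5}\}$ are disjoint.

Every market has $\pi^*\ge2-3\epsilon\ge1$, which is at least $\epsilon^3/8$ in the original units. Since $(1+2\epsilon)/(2-3\epsilon)\le1/2+3\epsilon$, it suffices to find a market with expected revenue at most $(1+2\epsilon)T$.

**Part 1.** Let the alphabet have size $M$. For each value of her random seed, the seller can post at most $TM^T$ distinct reserves over all possible histories. So for some $m$, window $m$ contains such a reserve with probability at most $TM^T/N$ over the seed.

Take $N\ge LTM^T/\epsilon$. For the remaining seeds, each period in market $m$ earns at most $1+\epsilon$ in expectation. Prices never exceed $L$, so the expected total is at most $(1+2\epsilon)T$.

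**Part 2.** Take $N=\lceil2LT/\epsilon\rceil$. Call the market with $\theta=\epsilon/4$ and the same $\lambda$ the *reference market*. Define the *reference play* as follows:

- for $d<1$, use $(a,b)=(1,h)$, with buyer 2 winning ties between the buyers;
- for $d\ge1$, use the reference market's equilibrium (13).

In the reference market, this play earns at most $h=1+O(\lambda)$ per period in expectation, at every reserve.

In market $m$, let the buyers use a fixed exact equilibrium at each reserve inside window $m$, and the reference play elsewhere. Their multipliers are within a factor $1+O(\lambda)$ of those of an exact equilibrium. For $d<1$ this is (12). For $d\ge1$ it follows from (13): the budgets differ by $O(\lambda)$ across markets, and on $[\epsilon/2,1)$ the functions $V$ are at least $1$, are $O(1)$-Lipschitz, and differ by $O(\lambda)$.

Let $\zeta$ be the largest total variation distance between the value distribution of a market and that of the reference market. We claim that $\zeta\to0$ as $\lambda\to0$. The events that buyer 2 is inactive or that $X<x_0$ have probability $O(\lambda)$. Otherwise $V(X)$ has atoms at the common locations $h$ and $\bar V$, and a uniformly bounded density between them. As $(k,\beta)\to(1-\epsilon,1)$, the masses of the atoms converge and the density converges almost everywhere, to limits that do not depend on $\theta$. Dominated convergence proves the claim.

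Run the seller in the reference market against the reference play. She posts $T$ reserves, so some window $m$ is visited with probability at most $T/N$. Couple this run with a run in market $m$, using the same seed and maximally coupled values. The runs coincide with probability at least $1-T/N-T\zeta$. For small $\lambda$, the expected revenue in market $m$ is therefore at most
$$hT+LT(T/N+T\zeta)\le(1+2\epsilon)T.$$

It remains to check adaptivity. Under the reference play nobody is saturated, and $\alpha_2\ge1$. Buyer 1's expected payment is at least $\rho_1-O(\lambda+\zeta)$. Buyer 2's expected payment is at least her expected value won, minus $O(\lambda)$. For small $\lambda$, these errors total at most $1$ over $T$ periods. The proof of Lemma 5.1 then gives $(2\Gamma+1)$-adaptivity. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Lemma 5.1

Apply the Azuma–Hoeffding inequality to $p_tz_{i,t}$ and $(p_t-u_{i,t})z_{i,t}$, for all buyers and intervals. With probability at least $1-1/T$, none of these sums falls more than $2\Gamma$ below the sum of its conditional means. Then (A1) holds with $\sigma=t$ for a budget-binding buyer, and with $\sigma=s$ for an ROI-binding buyer.

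If some buyer is saturated, a buyer with multiplier below $1$ would win nothing, contrary to Definition 2.1. So the sum in (A2) is zero. ∎

### C.2. Proof of Theorem 5.2

Both rules in (2) satisfy
$$\max\Big\{\frac1{\mu+\nu},\ \min\Big\{1,\frac1\mu\Big\}\Big\}\le\alpha\le\min\Big\{1+\frac1\nu,\ \frac{1+\nu}\mu\Big\}. \tag{15}$$
Under both, $\alpha_t<1$ exactly when $B_{t-1}<0$. Each balance changes by at most $1$ per period, and a winner pays at most $\alpha u$.

**Constraints.** If $R_{t-1}\le-\sqrt T\ln T$, then $\nu_t\ge T$, and by (15) the ROI balance falls by at most $1/T$. Hence $R_t\ge-\sqrt T\ln T-2$ for all $t$, and $1+\nu_t\le9T$.

If $B_{t-1}\le-\sqrt T\ln(9T^2)$, then (15) shows that the buyer pays at most $1/T$. Therefore
$$B_t\ge-\Delta\quad\text{and}\quad R_t\ge-\Delta\qquad\text{for all }t .$$

**Condition (A1).** Suppose the buyer is not saturated in period $t$. By (15), $\mu_t+\nu_t>\underline v/\gamma$, so $\min\{B_t,R_t\}\le\Delta$.

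If $B_t\le\Delta$, her spending on $I$ is $\rho|I|-B_t+B_s\ge\rho|I|-2\Delta$. We take $\sigma=t$.

If $R_t\le\Delta$, let $\sigma$ be the last period of $I$ with $\alpha_\sigma<1$, or $\sigma=s$ if there is none. When $\sigma>s$ we have $B_\sigma\le1$. So she spends at least $\rho(\sigma-s)-2\Delta$ on $(s,\sigma]$. On $(\sigma,t]$ she spends
$$\sum_{\tau\in(\sigma,t]}u_\tau z_\tau-R_t+R_\sigma\ \ge\ \sum_{\tau\in(\sigma,t]}u_\tau z_\tau-2\Delta .$$
Thus (A1) holds with $\phi=4\Delta$.

**Condition (A2).** Suppose every period of $I$ has a saturated buyer. When $B_{\tau-1}<0$, our buyer bids below $1$ and loses, so her budget balance rises by $\rho$. When $B_{\tau-1}\ge0$, we have $B_\tau\ge-1$.

Hence $B_{\tau-1}\ge-1$ in all but the first $\Delta/\rho$ periods of $I$. In those later periods, (15) gives $1-\alpha_\tau\le1-e^{-1/\sqrt T}\le1/\sqrt T$. Therefore
$$\rho\sum_{\tau\in I}(1-\alpha_\tau)_+\le\Delta+\sqrt T\le4\Delta .$$
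The revenue bound follows from Theorem 4.1. ∎
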